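\documentclass[a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bmo}{\mathrm{bmo}}
\newcommand{\av}[1]{\langle #1\rangle_N}
\newcommand{\ha}{\widehat{a}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hal}{\widehat{\alpha}}
\newcommand{\hatm}{\widehat{m}}

\begin{document}

\title{Scaling Limits of Differential Games with Weak Self-Interaction:\\ From Mean Field Games to a Social Planner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mean field games describe large populations in which every player ignores his influence on the others. Frank, Herty and Trimborn \cite{FHT} formally classified the limits of $N$-player games in which the own control has an effect of order $N^{-\hth}$ and a cost of order $N^{-\ha}$. In this work, we study the case $\hth>0$ rigorously. We assume smooth bounded data, a quadratic cost for the own control only, and a constant direction in which the controls of the others act. We add individual noise, and common noise in that direction. The horizon is arbitrary, and no monotonicity or convexity of the data is needed. For $\ha\le\min\{\hth,1\}$ all closed-loop Nash equilibria converge, with a rate, to the unique solution of a limit system. For $\ha<1$ this is the predicted system with noise. For $\ha=1$ it has a new term, through which the players take into account their effect on the population. If only the mean control enters the dynamics and $\ha\ge1$, the average equilibrium cost equals the value of a single control problem up to an error $\mathcal O(N^{2\ha-3})$. This bound is sharp among bounded costs that may depend on $N$. It implies that in these games all equilibria are asymptotically socially optimal for $1<\ha<3/2$.
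\end{abstract}

\section{Introduction}

Many agent-based models describe individuals who act mainly on something they share, such as a price, a stock of pollution or the outcome of a vote. For a large number of strategic agents the standard macroscopic description is a mean field game (MFG) \cite{HMC,LL}. It rests on the principle that a single agent may treat the evolution of the population as given.

Frank, Herty and Trimborn \cite{FHT} asked how the limit depends on the scaling of the microscopic game. If we normalize their controls and drop the cost for the controls of other players, then player $i$ has the dynamics and the cost
\begin{equation}\label{micro}
\dot x_i=f+\frac{\hatm}{N^{\hth}}\,u_i+\frac{\bar m}{N}\sum_{j\ne i}u_j,
\qquad p+\int_0^T\Big(l+\frac{\hal}{2N^{\ha}}\,u_i^2\Big)dt .
\end{equation}
The coefficients depend on $x_i$ and on an empirical moment. Suppose that the self-interaction is weak, that is, $\hth>0$. Their formal computation then yields for $\ha\le\hth$ the limit
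\begin{subequations}\label{formal}
\begin{align}
&\partial_th+(f+\bar mU)\cdot\nabla h+l=0,\qquad \partial_tg+\operatorname{div}\big((f+\bar mU)g\big)=0,\\
&U=-\frac{\chi_{\{\ha=\hth\}}}{\hal}\int\hatm\cdot\nabla h\;g\,dx .
\end{align}
\end{subequations}
Here $h$ is the value function, $g$ the density of players, $U$ the mean control and $\chi$ an indicator.

Limit theorems for closed-loop equilibria have been proved with the master equation \cite{CDLL}, by compactness \cite{Djete,Lacker}, with backward stochastic differential equations (BSDEs) \cite{PT} and by monotonicity estimates \cite{CJR}. See \cite{HSZ,LM} for recent work on interaction through controls. In all these works the own control has an effect and a cost of order one, and the limit is an MFG. Other limits are known for ergodic games with history-dependent strategies \cite{CR}. We are not aware of a limit theorem for \eqref{micro} with $\hth>0$ and general nonlinear data.

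In this work, we prove such theorems for the game \eqref{micro} with individual and common noise, smooth bounded data and constant $\bar m$. They hold for every horizon, without monotonicity, convexity or a potential structure.
\begin{itemize}
\item[i)] We find the limit for all $\hth>0$ and $\ha\le\min\{\hth,1\}$ (Theorem \ref{thm1}). The prediction \eqref{formal}, with the noise terms added, is correct for $\ha<1$ and in general wrong for $\ha=1$. The benefit that a player draws from moving the other players is of order $1/N$. It cannot be neglected when his cost has the same order.
\item[ii)] If only the mean control enters the dynamics, the average cost of the players is governed by the control problem of a single planner, however much they disagree (Theorem \ref{thm2}). For $\ha=1$ the population applies half of the planner's optimal feedback. For $1<\ha<3/2$, a range excluded in \cite{FHT}, all equilibria become socially optimal (Corollary \ref{cor1}).
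\item[iii)] The exponent $3/2$ is the exact threshold for the planner approximation to hold uniformly over bounded costs. Beyond it there are costs, depending on $N$, for which the only equilibrium is worse for every player than doing nothing (Theorem \ref{thm3}).
\end{itemize}

Two ideas behind these results come from economics. In symmetric linear-quadratic public good games, feedback strategies aggravate free riding compared with open-loop strategies \cite{FN}. Moreover, quadratic costs make the sum of the actions proportional to the sum of the marginal utilities \cite{GL,HZ}. Lalley and Weyl \cite{LW} turned the second idea into an efficiency theorem for a static binary vote with private information. An efficient mechanism for a dynamic contribution game is constructed in \cite{CG}. Theorem \ref{thm2} concerns a dynamic game with complete information and arbitrary bounded preferences over paths. In the proof of Theorem \ref{thm1} we combine the energy estimate of \cite{CDLL} with the weak formulation used in \cite{PT}. That common noise can restore uniqueness is known for MFGs, see e.g.\ \cite{Foguen}. An application to voting is discussed in section \ref{secvote}.

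\section{Background and Main Results}

\paragraph{Microscopic Differential Game Model}
We work on the canonical space of a scalar Brownian motion $B$, of $d$-dimensional Brownian motions $W^1,\dots,W^N$ and of initial states $x_0^1,\dots,x_0^N$ with common law $g_0$. All of them are independent under $\PP$. The augmented filtration is $(\F_t)$, and $\E_t$ is the conditional expectation given $\F_t$. We write $\av{\cdot}$ for the average over the players.

\begin{assumption}\label{ass}
The functions $f,\hatm:\R^d\times\R^{d'}\to\R^d$, $l,p:\R^d\times\R^{d'}\to[0,\infty)$ and $\Phi:\R^d\to\R^{d'}$ are bounded and have bounded continuous derivatives of first and second order. The vector $\bar m\in\R^d$ is constant, and $\sigma,\sigma_0,\hal>0$.
\end{assumption}

Let $A:=\sigma_0B$. We call $A$ the \emph{aggregate signal}. The states and the state costs are defined by
\begin{align}
X^i_t&=x^i_0+\int_0^tf(X^i_s,\rho^N_s)\,ds+\sigma W^i_t+\bar mA_t,\qquad \rho^N_t:=\av{\Phi(X_t)},\label{state}\\
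\xi^i&:=p(X^i_T,\rho^N_T)+\int_0^Tl(X^i_t,\rho^N_t)\,dt\in[0,K],\qquad K:=\|p\|_\infty+T\|l\|_\infty .\label{cost}
\end{align}
The controls act by a change of measure. A \emph{strategy} is a real progressively measurable process $u^i$ in the class $\bmo$, which means that
$\|u^i\|_{\bmo}^2:=\sup_\tau\|\E_\tau\int_\tau^T|u^i|^2dt\|_\infty<\infty$, where $\tau$ runs over all stopping times. Put
\[
\kappa^i:=N^{-\hth}\,\hatm(X^i,\rho^N)-N^{-1}\bar m,\qquad \delta:=\hal N^{-\ha}.
\]
For a profile $u=(u^1,\dots,u^N)$ let $\PP^u$ be the Girsanov measure under which $A$ has drift $\av{u}$ and $\sigma W^i$ has drift $\kappa^iu^i$. Under $\PP^u$ the states follow \eqref{micro} with individual noise of intensity $\sigma$ and common noise $\sigma_0\bar m$. The conditional cost and the cost of player $i$ are
\[
Y^i_t:=\E^u_t\Big[\xi^i+\frac\delta2\int_t^T|u^i_s|^2ds\Big],\qquad J_i(u):=\E Y^i_0 .
\]
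For $\beta\in\bmo$ we denote by $\Q^\beta$ the measure under which $B$ has drift $\beta$ and the $W^i$ have none.

\paragraph{Nash Equilibria}
The filtration is generated by the states and the aggregate signal. A strategy is thus a functional of the observed paths, and the other players react when one player deviates.

\begin{definition}
A profile $u$ is a (closed-loop) Nash equilibrium if $J_i(u)\le J_i(w,u^{-i})$ for every player $i$ and every strategy $w$.
\end{definition}

\begin{proposition}\label{exist}
Under Assumption \ref{ass} there is, for every $N\ge2$ and all $\hth,\ha\in\R$, a Nash equilibrium whose strategies are functions of $(t,X^1_t,\dots,X^N_t,A_t)$.
\end{proposition}

The results below hold for all equilibria, including asymmetric and path-dependent ones.

\paragraph{Scaling Assumptions}
In \cite{FHT} the controls of the others carry a factor $N^{-\bar\theta}$. Rescaling the controls by $N^{\bar\theta-1}$ reduces this to our case $\bar\theta=1$. We define
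\[
\omega_1:=\chi_{\{\ha=\hth\}},\qquad\omega_2:=\chi_{\{\ha=1\}} .
\]
Only $\omega_1$ occurs in \eqref{formal}. We call the game \textbf{anonymous} if $\hth=1$ and $\hatm=\bar m$. Then $\kappa^i=0$, so only the mean control enters the dynamics.

\paragraph{Limit System}
Let $\mathcal L:=\frac{\sigma^2}2\Delta+\frac{\sigma_0^2}{2}(\bar m\cdot\nabla)^2$, and let $\tilde B$ be a Brownian motion. The limit is the following system for $(h,k,g,U)$, with all coefficients evaluated at $\rho_t=\int\Phi\,g\,dx$:
\begin{subequations}\label{limit}
\begin{align}
-dh&=\big[\mathcal Lh+(f+\bar mU)\cdot\nabla h+\sigma_0^2\,\bar m\cdot\nabla k+l\big]dt-\sigma_0k\,d\tilde B,& h(T)&=p,\\
dg&=\big[\mathcal Lg-\operatorname{div}((f+\bar mU)g)\big]dt-\sigma_0\operatorname{div}(\bar mg)\,d\tilde B,& g(0)&=g_0,\\
U&=-\frac1{\hal}\int\big(\omega_1\,\hatm\cdot\nabla h+\omega_2\,k\big)\,g\,dx .\label{limitU}
\end{align}
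\end{subequations}
The field $k$ is the response of the value of a player to a displacement of everybody else in the direction $\bar m$. Its appearance in \eqref{limitU} is the new feature.

We interpret \eqref{limit} along characteristics, which avoids measure derivatives. Let $(x_0,W)$ be the initial state and the noise of one player. For a continuous path $b:[0,T]\to\R$ with $b_0=0$ let $X[b]$ and $\rho[b]$ solve
\[
X_t[b]=x_0+\int_0^tf(X_s[b],\rho_s[b])\,ds+\sigma W_t+\bar mb_t,\qquad\rho_t[b]=\E\,\Phi(X_t[b]).
\]
Let $\xi[b]$ be the cost \eqref{cost} of $(X[b],\rho[b])$. Then $\Xi(b):=\E\,\xi[b]$ is the average cost of the population when the aggregate signal follows $b$. We set $\tilde X:=X[A]$ and $\rho:=\rho[A]$.

\begin{definition}\label{deflimit}
Let $U\in\bmo$ be adapted to $B$, and let $\tilde\PP:=\Q^{U/\sigma_0}$. Define $\tilde Y$, $q$, $r$ and $\tilde u$ by
\begin{align*}
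&\tilde Y_t:=\tilde\E_t\,\xi[A],\qquad d\tilde Y=r\,(dA-U\,dt)+\sigma q\cdot dW,\\
&\tilde u:=-\frac1{\hal}\big(\omega_1\,\hatm(\tilde X,\rho)\cdot q+\omega_2\,(r-\bar m\cdot q)\big).
\end{align*}
We call $U$ a solution of the limit system if $U_t=\E[\tilde u_t\,|\,B]$ for almost every $t$.
\end{definition}

In the notation of \eqref{limit}, $\sigma_0\,d\tilde B=dA-U\,dt$, and $q$ and $r-\bar m\cdot q$ stand for $\nabla h$ and $k$ along $\tilde X$.

\paragraph{Main Results}

\begin{theorem}\label{thm1}
Let Assumption \ref{ass} hold, and let $\hth>0$ and $\ha\le\min\{\hth,1\}$. Then the limit system has exactly one solution $U$, and it is bounded. Let $\tilde X^i,\tilde Y^i,\tilde u^i$ be the processes of Definition \ref{deflimit} built from $(x_0^i,W^i,B)$, and put
\[
\varepsilon_N:=N^{-1/2}+N^{-\hth}+|N^{\ha-\hth}-\omega_1|+|N^{\ha-1}-\omega_2|\longrightarrow0 .
\]
There are constants $C$ and $N_0$ such that for $N\ge N_0$, every Nash equilibrium $u$ and every $i$,
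\begin{equation}\label{rate}
\sup_t\E^u|Y^i_t-\tilde Y^i_t|^2+\E^u\Big[\sup_t|X^i_t-\tilde X^i_t|^2+\int_0^T\big(|u^i-\tilde u^i|^2+|\av{u}-U|^2\big)dt\Big]\le C\varepsilon_N^2 .
\end{equation}
For $n\le N$, the laws of $(A,\tilde X^1,\dots,\tilde X^n)$ under $\PP^u$ and under $\tilde\PP$ differ by at most $C\sqrt n\,\varepsilon_N$ in total variation.
\end{theorem}

\begin{remark}
Let $l$ and $p$ depend on $\rho$ only. A player who takes the population as given has then no reason to act. Indeed $q=0$, so $U=0$ if $\omega_2=0$. For $\ha=1$, in contrast, $U=-r/\hal$ vanishes only if $\Xi$ is constant. This includes $\hth>\ha=1$, where \eqref{formal} predicts $U=0$ for all data.
\end{remark}

For anonymous games much more can be said. Define
\begin{equation}\label{planner}
\gamma:=\frac{N^{\ha-1}}{\hal\,\sigma_0^2},\qquad
\mathcal V:=\inf_{\beta\in\bmo}\E^{\Q^\beta}\Big[\av{\xi}+\frac1{4\gamma}\int_0^T\beta_t^2\,dt\Big].
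\end{equation}
This is the problem of a planner who steers the aggregate signal. It has a unique minimizer $\beta^*$, see \eqref{plannerBSDE}. The next two theorems do not use the form \eqref{cost} of the costs.

\begin{theorem}\label{thm2}
Consider an anonymous game with arbitrary $\F_T$-measurable costs $\xi^1,\dots,\xi^N\in[0,K]$. For all $N\ge2$ and $\gamma>0$, every Nash equilibrium $u$ satisfies
\begin{equation}\label{gap}
0\le\av{J(u)}-\mathcal V\le\frac{2K^2\gamma\,(1+4K\gamma)}{N}.
\end{equation}
Moreover, there are $C$ and $N_0$, depending only on $K\gamma$, such that for $N\ge N_0$
\begin{equation}\label{half}
\E^u\int_0^T\Big|\frac{\av{u_t}}{\sigma_0}-\frac{\beta^*_t}{2}\Big|^2dt\le\frac{C}{N^2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm3}
Consider an anonymous game with $N$ even and $\gamma\ge1$.
\begin{itemize}
\item[i)] There are costs $\xi^i\in[0,4]$, depending on $N$ and $\gamma$, for which the game has exactly one Nash equilibrium $u$, and $\av{J(u)}-\mathcal V\ge\frac1{4000}\min\{\gamma^2/N,1\}$.
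\item[ii)] If $\gamma^2\ge128N$, there are such costs for which the game has exactly one Nash equilibrium $u$, and $J_i(u)\ge J_i(0)+\frac1{8000}$ for every player $i$.
\end{itemize}
\end{theorem}

Since $\gamma^2/N$ is proportional to $N^{2\ha-3}$, the planner approximation holds uniformly over bounded costs if and only if $\ha<3/2$. For the costs \eqref{cost} we obtain explicit limits.

\begin{corollary}\label{cor1}
Let Assumption \ref{ass} hold and let the game be anonymous. Along every sequence of Nash equilibria,
\[
\lim_{N\to\infty}\av{J(u)}=
\begin{cases}
\E\,\Xi(A),&\ha<1,\\[1mm]
-\dfrac{\hal\sigma_0^2}{2}\log\E\exp\Big(-\dfrac{2\,\Xi(A)}{\hal\sigma_0^2}\Big),&\ha=1,\\[3mm]
\inf_b\Xi(b),&1<\ha<3/2 .
\end{cases}
\]
In the last case the equilibria are asymptotically socially optimal: $\av{J(u)}-\inf_{u'}\av{J(u')}\to0$.

If $\ha=1$ and the noise levels $\sigma,\sigma_0>0$ tend to zero with $N\sigma_0^4\to\infty$, then
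\[
\av{J(u)}\longrightarrow\inf_b\Big\{\Xi_0(b)+\frac{\hal}4\int_0^T\dot b_t^2\,dt\Big\},
\]
where $\Xi_0$ is the functional $\Xi$ for $\sigma=0$ and $b$ runs over absolutely continuous paths.
\end{corollary}

\section{Proof of the Main Results}

We use three known facts.
\begin{itemize}
\item[(F1)] A drift in $\bmo$ defines an equivalent Girsanov measure. The $\bmo$ norms under the two measures are equivalent, with constants that depend only on the $\bmo$ norm of the drift \cite{HT,Kaz}.
\item[(F2)] Consider a scalar BSDE with bounded terminal value and a generator $F(t,\omega,z)$ that is continuous in $z$ and satisfies $|F|\le C(1+|z|^2)$. It has a bounded solution \cite{Kob}. By It\^o's formula for an exponential of the solution, the $\bmo$ norm of its integrand is bounded in terms of $C$, $T$ and the terminal bound.
\item[(F3)] Consider a Markovian BSDE system driven by a diffusion with bounded Lipschitz drift and constant invertible diffusion matrix. Let the terminal function be bounded and Lipschitz. Let the generator have components $z^i\cdot L^i(x,z)+l^i(x)$, where $z^i$ is the $i$-th row of $z$, the functions $L^i,l^i$ are continuous, $|L^i|\le C(1+|z|)$ and $l^i$ is bounded. Then there is a bounded Markovian solution with integrand in $\bmo$. This is a special case of \cite[Theorem 2.14]{XZ}, under the conditions (BF) and (wAB) there.
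\end{itemize}

For any profile $u$ the process $Y^i$ is bounded by (F1). Martingale representation under $\PP^u$ gives processes $r^i,q^{ij}$ with
\begin{equation}\label{BSDE}
dY^i=-\frac\delta2|u^i|^2dt+r^i\big(dA-\av{u}\,dt\big)+\sum_{j}q^{ij}\cdot\big(\sigma\,dW^j-\kappa^ju^j\,dt\big),\qquad Y^i_T=\xi^i .
\end{equation}
If $Y^i\le M$, then It\^o's formula for $(M-Y^i)^2$ shows that for all stopping times $\tau$
\begin{equation}\label{energy}
\E^u_\tau\int_\tau^T\Big(\sigma_0^2|r^i|^2+\sigma^2\sum_j|q^{ij}|^2\Big)dt\le M^2 .
\end{equation}
In particular the integrands lie in $\bmo$. By (F1), their stochastic integrals are true martingales after each of the changes of measure below.

\begin{lemma}\label{bellman}
Let $\xi^i\in[0,K]$ be $\F_T$-measurable. A profile $u$ is a Nash equilibrium if and only if, for all $i$ and almost everywhere,
\begin{equation}\label{FOC}
u^i=-\frac1{\hal}\Big(N^{\ha-\hth}\,\hatm(X^i,\rho^N)\cdot q^{ii}+N^{\ha-1}\,(r^i-\bar m\cdot q^{ii})\Big).
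\end{equation}
In that case $0\le Y^i\le K$, so that \eqref{energy} holds with $M=K$.
\end{lemma}

\begin{proof}
Put $\Lambda^i:=r^i/N+\kappa^i\cdot q^{ii}$. Then \eqref{FOC} reads $\delta u^i=-\Lambda^i$. Let $u'=(w,u^{-i})$ and let $Y'$ be the conditional cost of player $i$ under $u'$. By \eqref{BSDE}, the drift of $Y^i$ under $\PP^{u'}$ is $-\frac\delta2|u^i|^2+(w-u^i)\Lambda^i$. Hence
\begin{equation}\label{deviation}
Y'_t-Y^i_t=\frac1{2\delta}\,\E^{u'}_t\int_t^T\big(|\delta w+\Lambda^i|^2-|\delta u^i+\Lambda^i|^2\big)ds .
\end{equation}
If \eqref{FOC} fails, the strategy $w=-\Lambda^i/\delta$ strictly lowers $J_i$. If \eqref{FOC} holds, then $Y^i\le Y'$ for every $w$. The choice $w=0$ gives $Y^i\le K$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exist}]
Insert \eqref{FOC} into \eqref{BSDE} and subtract $\int_0^tl(X^i_s,\rho^N_s)\,ds$ from $Y^i_t$. The result is a BSDE system as in (F3) for the diffusion $(X^1,\dots,X^N,A)$. Define $u$ from its solution by \eqref{FOC}. Taking conditional expectations under $\PP^u$ identifies $Y^i$ with the conditional cost of player $i$. Now apply Lemma \ref{bellman}.
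\end{proof}

\paragraph{Solution of the Limit System}

\begin{lemma}\label{wellposed}
Under Assumption \ref{ass} the limit system has exactly one solution. The associated processes $q$ and $r$ are bounded, and hence so are $\tilde u$ and $U$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to the aggregate signal.} Let $G[b]$ solve pathwise
\[
-\dot G_t=(\nabla_xf)^\top G_t+\nabla_xl,\qquad G_T=\nabla_xp,
\]
with coefficients evaluated along $(X[b],\rho[b])$. The derivative of $\xi[b]$ under a shift of $W$ by $\int_0^\cdot\varphi\,ds$, with $\rho[b]$ fixed, is $\sigma\int_0^TG\cdot\varphi\,dt$. Define
\[
\zeta_t(b):=\E\big[\big(\omega_1\hatm(X_t[b],\rho_t[b])-\omega_2\bar m\big)\cdot G_t[b]\big].
\]
By Gronwall's lemma, $\xi$, $G$, $\Xi$ and $\zeta$ are bounded and Lipschitz in $b$ for the supremum norm, uniformly in $(t,x_0,W)$.

Let $U\in\bmo$ be adapted to $B$. The density of $\tilde\PP$ depends only on $B$. So under $\tilde\PP$ the pair $(x_0,W)$ keeps its law and stays independent of $B$. Gaussian integration by parts in $W$ gives, for bounded adapted $\varphi$,
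\[
\sigma\,\tilde\E\int_0^Tq\cdot\varphi\,dt=\tilde\E\Big[\xi[A]\int_0^T\varphi\cdot dW\Big]=\sigma\,\tilde\E\int_0^TG[A]\cdot\varphi\,dt .
\]
Thus $q_t=\tilde\E_tG_t[A]$ is bounded. Next we integrate out $(x_0,W)$. The processes $y_t:=\tilde\E_t\,\Xi(A)$ and $z_t:=\E[r_t\,|\,B]$ satisfy
\begin{equation}\label{red1}
dy=z\,(dA-U\,dt),\qquad y_T=\Xi(A).
\end{equation}
Therefore $U$ solves the limit system if and only if
\begin{equation}\label{red2}
U=-\frac1{\hal}(\vartheta+\omega_2z),\qquad \vartheta_t=\tilde\E_t\,\zeta_t(A).
\end{equation}

\emph{Step 2: a fixed point.} Let $\vartheta$ be adapted to $B$ with $|\vartheta|\le\|\zeta\|_\infty$. With the first identity in \eqref{red2}, equation \eqref{red1} is a scalar quadratic BSDE. By (F2) it has a bounded solution, and $\|z\|_{\bmo}+\|U\|_{\bmo}\le C$ uniformly in $\vartheta$. Put $(\Gamma\vartheta)_t:=\tilde\E_t\,\zeta_t(A)$.

We compare this with the same construction for a second input $\vartheta'$ and data $(\xi',\Xi',\zeta')$. These obey the same bounds, and the data differ from $(\xi,\Xi,\zeta)$ by at most $\eta$ in the supremum norm. Write $\Delta$ for differences and
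\[
I(t)^2:=\eta^2+\int_t^T\|\Delta\vartheta_s\|_\infty^2\,ds .
\]
We have
\[
d\Delta y=\frac1{\hal}z'\Delta\vartheta\,dt+\Delta z\,\Big(dA+\frac1{\hal}\big(\vartheta+\omega_2(z+z')\big)dt\Big).
\]
The last bracket is a martingale increment after a change of measure whose drift has $\bmo$ norm at most $C$. Under that measure, (F1) and the Cauchy--Schwarz inequality give $\E_\tau\int_\tau^T|z'\Delta\vartheta|\,ds\le CI(t)$ for $\tau\ge t$. Hence $|\Delta y|\le CI(t)$ on $[t,T]$. It\^o's formula for $|\Delta y|^2$ and (F1) then yield
\[
\|\Delta z\,\chi_{[t,T]}\|_{\bmo}+\|\Delta U\,\chi_{[t,T]}\|_{\bmo}\le CI(t).
\]
In particular the BSDE has only one bounded solution, so $\Gamma$ is well defined. The relative entropy of $\tilde\PP$ with respect to $\tilde\PP'$, conditionally on $\F_t$, equals $\frac1{2\sigma_0^2}\tilde\E_t\int_t^T|\Delta U|^2ds\le CI(t)^2$. Pinsker's inequality gives
\begin{equation}\label{stab}
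\|(\Gamma\vartheta)_t-(\Gamma'\vartheta')_t\|_\infty+\|\tilde Y_t-\tilde Y'_t\|_\infty\le CI(t).
\end{equation}
For $\eta=0$ we iterate \eqref{stab}. The $n$-th power of $\Gamma$ has Lipschitz constant at most $((C^2T)^n/n!)^{1/2}$ in $L^\infty$. So $\Gamma$ has exactly one fixed point, and the limit system has exactly one solution. For two fixed points with different data, \eqref{stab} and Gronwall's lemma give $\|\tilde Y_t-\tilde Y'_t\|_\infty\le C\eta$. This estimate uses the equations only on $[t,T]$.

\emph{Step 3: the bound on $r$.} Fix $s<t$ and $\lambda\in\R$. Let $c$ be the path that equals $0$ on $[0,s]$, equals $\lambda$ on $[t,T]$ and is affine in between. The translation $A\mapsto A+c$ preserves null sets and does not change the increments after time $t$. The translated solution therefore solves the same equations on $[t,T]$ with data $\xi[\cdot+c]$, $\Xi(\cdot+c)$, $\zeta(\cdot+c)$. By Steps 1 and 2,
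\[
|\tilde Y_t(A+c)-\tilde Y_t(A)|\le C|\lambda| ,
\]
with $C$ independent of $s$ and $t$. The Cameron--Martin formula reads
\[
\E_s\,\tilde Y_t(A+c)=\E_s\Big[\tilde Y_t\exp\Big(\frac{\lambda(A_t-A_s)-\lambda^2/2}{\sigma_0^2(t-s)}\Big)\Big].
\]
Differentiating at $\lambda=0$ gives $|\E_s[\tilde Y_t(A_t-A_s)]|\le C\sigma_0^2(t-s)$. On the other hand,
\[
\E_s[\tilde Y_t(A_t-A_s)]=\sigma_0^2\,\E_s\int_s^tr\,dv-\E_s\Big[(A_t-A_s)\int_s^trU\,dv\Big].
\]
We sum over a partition of an interval $[s_0,t_0]$ and let its mesh tend to zero. The sum of the last terms tends to zero in $L^1$, since $r,U\in\bmo$ implies $\int_0^T|rU|\,dv\in L^2$. Thus $|\E_{s_0}\int_{s_0}^{t_0}r\,dv|\le C(t_0-s_0)$ for all $s_0<t_0$. It follows that $|r|\le C$ almost everywhere.
\end{proof}

\paragraph{Mean Field Limit}

\begin{proof}[Proof of Theorem \ref{thm1}]
The first assertion is Lemma \ref{wellposed}. Let $u$ be a Nash equilibrium. Denote by $\tilde q^i,\tilde r^i$ the bounded integrands of $\tilde Y^i$, and put $s_N:=N^{-\min\{\hth,1\}}\le\varepsilon_N$. Constants do not depend on $N$, $i$ or $u$.

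\emph{Step 1: laws of large numbers under $\PP^u$.} Since $\ha\le\min\{\hth,1\}$, formula \eqref{FOC} gives
\begin{equation}\label{sizes}
|u^i|\le C(|r^i|+|q^{ii}|),\qquad\delta|u^i|\le Cs_N(|r^i|+|q^{ii}|),\qquad|\kappa^i|\le Cs_N .
\end{equation}
Together with \eqref{energy} this bounds the relative entropy:
\[
H(\PP^u|\PP)=\frac12\E^u\int_0^T\Big(\frac{\av{u}^2}{\sigma_0^2}+\sum_j\frac{|\kappa^ju^j|^2}{\sigma^2}\Big)dt\le C(1+Ns_N^2).
\]
Let $R_t:=|\av{\Phi(\tilde X_t)}-\rho_t|$ and $R'_t:=|\av{\tilde u_t}-U_t|$. Under $\PP$ and conditionally on $B$, both are norms of averages of independent, bounded and centered variables. Hoeffding's inequality gives $\E\exp(cNR_t^2)\le2$ for some $c>0$. The entropy inequality yields
\[
\E^uR_t^2\le\frac{H(\PP^u|\PP)+\log2}{cN}\le C\varepsilon_N^2
\]
for every $t$. The same bound holds for $R'_t$ and almost every $t$. The noises cancel in $X^i-\tilde X^i$, so Gronwall's lemma gives $\max_i\sup_t|X^i_t-\tilde X^i_t|\le C\int_0^TR_t\,dt$. Therefore
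\begin{equation}\label{chaos}
\E^u\sup_t|X^i_t-\tilde X^i_t|^2+\sup_t\E^u|\rho^N_t-\rho_t|^2+\E^u|Y^i_T-\tilde Y^i_T|^2\le C\varepsilon_N^2 .
\end{equation}

\emph{Step 2: the energy estimate.} Put $\Delta^i:=Y^i-\tilde Y^i$ and $E^i:=|r^i-\tilde r^i|^2+|q^{ii}-\tilde q^i|^2$. We compare \eqref{FOC} with the definition of $\tilde u^i$. Since $\tilde q^i$ and $\tilde r^i$ are bounded,
\begin{equation}\label{controls}
|u^i-\tilde u^i|^2\le C\big(E^i+\varepsilon_N^2+|X^i-\tilde X^i|^2+|\rho^N-\rho|^2\big),\qquad|\av{u}-U|\le\av{|u-\tilde u|}+R' .
\end{equation}
Under $\PP^u$ the process $\Delta^i$ has the drift
\[
-\frac\delta2|u^i|^2-\tilde r^i(\av{u}-U)-\tilde q^i\cdot\kappa^iu^i .
\]
By \eqref{sizes} its absolute value is at most $Cs_N(1+E^i)+C|\av{u}-U|$. The quadratic variation of $\Delta^i$ grows at least at the rate $c_0E^i$, where $c_0:=\min\{\sigma^2,\sigma_0^2\}$. We apply It\^o's formula to $|\Delta^i|^2$ and use $|\Delta^i|\le K$, Young's inequality, \eqref{chaos} and \eqref{controls}. This gives
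\begin{equation}\label{gronwall}
\E^u|\Delta^i_t|^2+(c_0-Cs_N)\,\E^u\!\int_t^T\!E^i\,ds\le C\varepsilon_N^2+C\,\E^u\!\int_t^T\!|\Delta^i|^2ds+\frac{c_0}4\,\E^u\!\int_t^T\!\av{E}\,ds .
\end{equation}
Let $N$ be so large that $Cs_N\le c_0/2$. Averaging over $i$ and applying Gronwall's lemma shows $\E^u\int_0^T\av{E}\,ds\le C\varepsilon_N^2$. We insert this into \eqref{gronwall} and apply Gronwall's lemma for fixed $i$. With \eqref{chaos} and \eqref{controls} we obtain \eqref{rate}.

\emph{Step 3: the laws.} Let $\PP'$ be the measure under which $A$ has drift $U$, and $\sigma W^j$ has drift $\kappa^ju^j$ for $j>n$ and no drift for $j\le n$. Its density is the product of the density of $\tilde\PP$, which is a functional of $B$, and a factor that does not affect the law of $(B,(x_0^j,W^j)_{j\le n})$. Hence this vector has the same law under $\PP'$ and $\tilde\PP$. By \eqref{rate}, \eqref{energy} and \eqref{sizes} we have $H(\PP^u|\PP')\le C(\varepsilon_N^2+ns_N^2)$. Pinsker's inequality concludes the proof.
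\end{proof}

\paragraph{Averaged Bellman Principle}
From now on the game is anonymous. Put $Z^i:=\sigma_0r^i$, $\bar Y:=\av{Y}$ and $\bar Z:=\av{Z}$. We write $dM$ for stochastic integrals against $W^1,\dots,W^N$. They may change from line to line, and they are martingales under every $\Q^\beta$. By Lemma \ref{bellman}, Nash equilibria correspond to bounded solutions, with integrands in $\bmo$, of
\begin{equation}\label{anon}
dY^i=\Big(\gamma\bar ZZ^i-\frac{\gamma}{2N}|Z^i|^2\Big)dt+Z^i\,dB+dM,\qquad Y^i_T=\xi^i,
\end{equation}
through $u^i=-\sigma_0\gamma Z^i$. In particular $\PP^u=\Q^{-\gamma\bar Z}$. Averaging over the players gives
\begin{equation}\label{avg}
d\bar Y=(\gamma\bar Z^2-S)\,dt+\bar Z\,dB+dM,\qquad S:=\frac\gamma{2N}\av{|Z|^2}.
\end{equation}
The term $S$ is the average rate of control cost. Without it the equation closes. By (F2) there is a bounded solution of
\begin{equation}\label{plannerBSDE}
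dv=\gamma z^2\,dt+z\,dB+dM,\qquad v_T=\av{\xi}.
\end{equation}
The cost of a drift $\beta$ in \eqref{planner} equals $\E v_0+\frac1{4\gamma}\E^{\Q^\beta}\int_0^T(\beta+2\gamma z)^2dt$. Hence $\mathcal V=\E v_0$ and $\beta^*=-2\gamma z$. Also $0\le v\le K$, because $v$ is a martingale under $\Q^{-\gamma z}$.

The bound \eqref{energy} controls $S$ under the equilibrium measure. To compare $\bar Y$ with $v$ we need it under the measure of the planner, and this costs a factor $\gamma$.

\begin{proof}[Proof of Theorem \ref{thm2}]
The difference $e:=\bar Y-v$ satisfies $e_T=0$ and
\begin{equation}\label{e}
de=\big(\gamma(\bar Z+z)(\bar Z-z)-S\big)dt+(\bar Z-z)\,dB+dM .
\end{equation}
Under $\Q^{-\gamma(\bar Z+z)}$ its drift is $-S\le0$. Thus $e\ge0$.

Fix $t$. For a process $\varphi$ write $\|\varphi\|^2:=\E^{\Q^{\beta^*}}_t\int_t^T\varphi^2ds$, and put $\mathcal E:=\av{\|Z\|^2}$. This is finite by (F1). Under $\Q^{\beta^*}$ the drifts of $v$, $e$ and $Y^i$ are
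\[
-\gamma z^2,\qquad\gamma(\bar Z-z)^2-S,\qquad\gamma(\bar Z-2z)Z^i-\frac\gamma{2N}|Z^i|^2 .
\]
The first two give
\begin{equation}\label{two}
\gamma\|z\|^2\le K,\qquad e_t+\gamma\|\bar Z-z\|^2=\frac{\gamma}{2N}\,\mathcal E .
\end{equation}
Since $e_t\ge0$, it follows that $\|\bar Z-2z\|^2\le\mathcal E/N+2K/\gamma$. Next we apply It\^o's formula to $(K-Y^i)^2$. The quadratic term in the drift of $Y^i$ has a favorable sign, so
\[
\|Z^i\|^2\le K^2+2K\gamma\,\|\bar Z-2z\|\,\|Z^i\|.
\]
Young's inequality and averaging yield
\[
\mathcal E\le2K^2+4K^2\gamma^2\|\bar Z-2z\|^2\le2K^2+8K^3\gamma+\frac{4K^2\gamma^2}{N}\,\mathcal E .
\]
If $8K^2\gamma^2\le N$, then $\mathcal E\le4K^2(1+4K\gamma)$, and \eqref{two} gives
\[
0\le e_t\le\epsilon:=\frac{2K^2\gamma(1+4K\gamma)}{N}.
\]
If $8K^2\gamma^2>N$, the same bound holds because $e_t\le K<\epsilon$. Taking expectations at $t=0$ proves \eqref{gap}.

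For \eqref{half} let now $\|\varphi\|^2:=\E^u\int_0^T\varphi^2ds$. By \eqref{energy} we have $\|\bar Z\|\le K$ and $\E^u\int_0^TS\,ds\le\gamma K^2/(2N)$. Under $\PP^u$ the drift of $e$ is $\gamma z(\bar Z-z)-S$. It\^o's formula for $e^2$ gives
\[
\|\bar Z-z\|^2\le2\epsilon\gamma\,\big(K+\|\bar Z-z\|\big)\|\bar Z-z\|+\frac{\epsilon\gamma K^2}{N}.
\]
The product $\epsilon\gamma$ equals $2(K\gamma)^2(1+4K\gamma)/N$. Once it is at most $1/8$, we get
\[
\gamma^2\|\bar Z-z\|^2\le(K\gamma)^2\Big(8(\epsilon\gamma)^2+\frac{2\epsilon\gamma}{N}\Big).
\]
This is \eqref{half}, since $\av{u}/\sigma_0-\beta^*/2=-\gamma(\bar Z-z)$.
\end{proof}

\subsection{Scalings of the Control Cost}

\begin{proof}[Proof of Corollary \ref{cor1}]
Let $\pi_N$ be the bounded Lipschitz distance between the empirical measure of the pairs $(x_0^i,W^i)$ and their law on $\R^d\times C([0,T];\R^d)$. By the law of large numbers, $\E\pi_N\to0$. The maps $(x_0,W)\mapsto\Phi(X_t[b])$ and $(x_0,W)\mapsto\xi[b]$ are bounded and Lipschitz, uniformly in $t$, in $b$ and in bounded $\sigma$. As in the derivation of \eqref{chaos}, Gronwall's lemma gives pathwise
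\[
|\av{\xi}-\Xi(A)|\le C\pi_N .
\]
The constant does not depend on $\sigma_0$, and the law of $\pi_N$ is the same under every $\Q^\beta$. For the terminal value $\Xi(A)$, equation \eqref{plannerBSDE} is solved by $-\frac1{2\gamma}\log\E_t\exp(-2\gamma\,\Xi(A))$. Hence
\begin{equation}\label{free}
\Big|\mathcal V+\frac1{2\gamma}\log\E\exp\big(-2\gamma\,\Xi(A)\big)\Big|\le C\,\E\pi_N .
\end{equation}
In all cases of the corollary $\gamma^2/N\to0$, so $\av{J(u)}-\mathcal V\to0$ by \eqref{gap}.

The three cases correspond to $\gamma\to0$, to constant $\gamma$ and to $\gamma\to\infty$. In the last case the limit is the essential infimum of $\Xi(A)$. It equals $\inf\Xi$, since $\Xi$ is continuous and the Wiener measure has full support. Every profile $u'$ satisfies $\av{J(u')}\ge\inf\Xi-C\,\E\pi_N$, which proves social optimality.

For vanishing noise we have $|\Xi-\Xi_0|\le C\sigma$ and $2\gamma=2/(\hal\sigma_0^2)$. The claim follows from \eqref{free}, Schilder's theorem and Varadhan's lemma.
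\end{proof}

To prove sharpness we split the players into two groups. We choose costs for which their conflict stays undecided for a long time under the measure of the planner, or under the uncontrolled measure.

\begin{proof}[Proof of Theorem \ref{thm3}]
Brownian scaling changes the horizon and leaves $\gamma$ unchanged. So we may assume
\[
T=10^{-3}\min\{\gamma,N/\gamma\}.
\]
Let $\nu=2$ for part i) and $\nu=0$ for part ii). Put $\psi(x):=-\log(1-x^2)$ for $|x|<1$.

\emph{Step 1: construction.} We solve forward in time, from $D_0=0$ and $\bar Y_0=2$,
\begin{align*}
dD&=\gamma\Big(1-\frac1N\Big)\bar Z\,dt+dB,&\bar Z&:=-\frac{\psi'(D)}{\gamma\,(1-1/N-\nu)},\\
d\bar Y&=\Big(\gamma\bar Z^2-\frac\gamma{2N}(\bar Z^2+1)\Big)dt+\bar Z\,dB .
\end{align*}
We stop at the first time $\tau$ at which $t=T$, $\psi(D)=8T$ or $|\bar Y-2|=1$. Put $Y^i:=\bar Y\pm D$ and $Z^i:=\bar Z\pm1$ up to time $\tau$, with each sign used for half of the players. After $\tau$ let $Y^i$ be constant and $Z^i=\bar Z=0$. A direct computation shows that \eqref{anon} holds with $\xi^i:=Y^i_\tau\in[0,4]$. The $Z^i$ are bounded. We thus have a Nash equilibrium $u$ with $J_i(u)=2$ for all $i$.

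\emph{Step 2: the length of the conflict.} Let $\Q:=\Q^{-\nu\gamma\bar Z}$. Under $\Q$ and before $\tau$, the drift of $D$ is $-\psi'(D)$, and the drift of $\bar Y$ is
\begin{equation}\label{drifty}
(1-\nu)\gamma\bar Z^2-\frac\gamma{2N}(\bar Z^2+1).
\end{equation}
We have $\frac12\psi''-\frac34\psi'^2=(1-2x^2)/(1-x^2)^2\le1$. It\^o's formula therefore gives
\[
\E^\Q\psi(D_\tau)+\frac14\,\E^\Q\int_0^\tau\psi'(D)^2dt\le T .
\]
Since $|\bar Z|\le2|\psi'(D)|/\gamma$, we obtain $\E^\Q\int_0^\tau\bar Z^2dt\le16T/\gamma^2$. Consequently
\[
\E^\Q|\bar Y_\tau-2|\le\frac{20T}{\gamma}+\frac{\gamma T}{2N}+\frac{4\sqrt T}{\gamma}<\frac14 .
\]
Markov's inequality gives $\Q(\tau<T)\le\frac18+\frac14$. Hence $\E^\Q\tau\ge T/2$.

\emph{Step 3: the costs.} For $\nu=2$ the planner may use $\beta=-2\gamma\bar Z$. By \eqref{drifty},
\[
\mathcal V\le\E^\Q\Big[\bar Y_\tau+\gamma\int_0^\tau\bar Z^2dt\Big]\le2-\frac{\gamma T}{4N}=2-\frac1{4000}\min\Big\{\frac{\gamma^2}N,1\Big\}.
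\]
For $\nu=0$ we have $\Q=\PP$. The reflection $B\mapsto-B$ changes the sign of $D$ and preserves $\bar Y$ and $\tau$, so $\E D_\tau=0$. If $\gamma^2\ge128N$, then
\[
J_i(0)=\E\bar Y_\tau\le2+\frac{16T}\gamma-\frac{\gamma T}{4N}\le2-\frac{\gamma T}{8N}=2-\frac1{8000}.
\]

\emph{Step 4: uniqueness.} Let $u'$ be any Nash equilibrium for the same costs. Let $\Delta Y^i$ and $\Delta Z^i$ be the differences between its solution of \eqref{anon} and ours. Under $\PP^{u'}$ the drift of $\Delta Y^i$ is
\[
\gamma Z^i\av{\Delta Z}-\frac\gamma NZ^i\Delta Z^i-\frac\gamma{2N}|\Delta Z^i|^2 .
\]
The function $\phi(x):=\cosh(2\gamma x/N)-1$ satisfies $\frac12\phi''-\frac\gamma{2N}|\phi'|\ge\gamma^2/N^2$, and $\phi'^2\le C\phi$ on $[-4,4]$. We apply It\^o's formula to $\av{\phi(\Delta Y)}$. As the $Z^i$ are bounded, Young's inequality gives
\[
\E^{u'}\av{\phi(\Delta Y_t)}\le C\int_t^T\E^{u'}\av{\phi(\Delta Y_s)}\,ds,
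\]
with $C$ depending on $N$ and $\gamma$. Hence $\Delta Y=0$ and $u'=u$.
\end{proof}

\section{Quadratic Voting Model}\label{secvote}

An anonymous game can be read as a vote in continuous time. Player $i$ buys $u^i$ votes at a quadratic price, and the mean vote moves a common policy $A$. So far the payments were lost. A common convention for quadratic voting returns them to the voters. If each payment is shared equally among the other players, the cost becomes
\begin{equation}\label{rebate}
J_i(u)=\E^u\Big[\xi^i+\frac\delta2\int_0^T\Big(|u^i|^2-\frac1{N-1}\sum_{j\ne i}|u^j|^2\Big)dt\Big].
\end{equation}
The last term has the form of the cost for the controls of others in \cite{FHT}, but with a negative weight. It removes the threshold $3/2$.

\begin{proposition}
Consider an anonymous game with the costs \eqref{rebate} and $\F_T$-measurable $\xi^i\in[0,K]$. For all $N\ge2$ and $\gamma>0$, every Nash equilibrium satisfies
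\[
\av{J(u)}=\mathcal V,\qquad\av{u}/\sigma_0=\beta^*/2 .
\]
Under Assumption \ref{ass} and with $\xi^i$ as in \eqref{cost}, equilibria exist, and Corollary \ref{cor1} holds without the restrictions $\ha<3/2$ and $N\sigma_0^4\to\infty$.
\end{proposition}

\begin{proof}
Define $Y^i$ with the running cost in \eqref{rebate}. It is a difference of processes of the kind treated in \eqref{energy}, so it is bounded with integrands in $\bmo$. The refund of player $i$ is a process that does not depend on his own strategy. Thus \eqref{deviation} still holds, and equilibria are again characterized by $u^i=-\sigma_0\gamma Z^i$. The payments sum to zero, so \eqref{avg} and \eqref{e} hold with $S=0$. Then $e$ is a martingale under $\Q^{-\gamma(\bar Z+z)}$ with $e_T=0$. Hence $\bar Y=v$ and $\bar Z=z$.

For existence we use the unknowns $\bar Y$ and $Y^i-Y^N$ for $i<N$. Their drifts under $\PP$ are $\gamma\bar Z^2$ and
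\[
(Z^i-Z^N)\Big(\gamma\bar Z-\frac{\gamma}{2(N-1)}(Z^i+Z^N)\Big).
\]
After subtracting the accumulated state costs, (F3) applies. The last assertion follows from \eqref{free}, which holds for all $\gamma$.
\end{proof}

This covers $\ha=2$. In the variables $u^i/N$ that is the game without any scaling, in which the policy moves with the sum of the votes and each voter pays a price of order one.

\paragraph{Simplified Model}
The failure of \eqref{formal} at $\ha=1$ is not caused by the noise. We show this with a linear-quadratic computation in the spirit of \cite{FN}. Take the deterministic game \eqref{micro} with $d=1$, $f=l=0$, $\hatm=\bar m=\hal=1$ and $\hth=\ha=1$. Let $p=\rho^2/2$, where $\rho$ is the mean state, so that $\dot\rho=\av{u}$. The ansatz $V_i=P(t)\rho^2/2$ for the value functions gives the feedback equilibrium $u_i=-P\rho$ with
\[
\dot P=\Big(2-\frac1N\Big)P^2,\qquad P(T)=1 .
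\]
Hence
\[
\lim_{N\to\infty}\rho(T)=\frac{\rho(0)}{\sqrt{1+2T}},\qquad\lim_{N\to\infty}V_i(0)=\frac{\rho(0)^2}{2(1+2T)} .
\]
The second limit is the minimum of $\frac12\rho(T)^2+\frac14\int_0^T\dot\rho^2dt$, which is the formula in Corollary \ref{cor1}. The system \eqref{formal} predicts $\rho(T)=\rho(0)$. The open-loop equilibrium is $u_i=-\rho(T)$ and gives a third answer, $\rho(T)=\rho(0)/(1+T)$.

\section{Conclusion}

For smooth bounded data, constant $\bar m$ and additive individual and common noise, we have found the limit of all closed-loop Nash equilibria of \eqref{micro} when $\hth>0$ and $\ha\le\min\{\hth,1\}$. The formal classification needs one more indicator. At $\ha=1$ the players are still individually negligible, but they no longer take the population as given. In anonymous games their average cost is governed by a planning problem, and for $1<\ha<3/2$ they reach the social optimum.

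Some questions remain open. The costs in Theorem \ref{thm3} depend on $N$ and on the whole path. We do not know whether fixed smooth data remain socially optimal for $\ha\ge3/2$ when payments are not returned. We have not treated non-anonymous games with $\ha>\min\{\hth,1\}$, a positive cost for the controls of others, or a state-dependent $\bar m$ in Theorem \ref{thm1}. For general data we reach the deterministic model only in the anonymous case, through vanishing noise and at the level of the average cost.

\end{document}
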